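# A necessary and sufficient condition for strong duality in constrained statistical learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the hypothesis classes over which constrained statistical learning problems can be solved through their Lagrangian duals. Existing guarantees ask that the class nearly fill a convex set or be closed under splicing. These conditions are only sufficient, and they leave open whether other non-convex models enjoy strong duality for reasons of their own. We show that, for convex Lipschitz losses, the matter is decided by one geometric quantity $\kappa$. It measures how far the average of two hypotheses is from being an average of their $L_1$ midpoints in the class. For every class and any fixed number of constraints, the worst-case duality gap lies between $\kappa/3$ and $O(\kappa\log(1/\kappa))$. With $m$ constraints it is also $O((\kappa\log m)^{1/3})$. Neither the logarithm in the first bound nor the exponent in the second can be improved. It follows that strong duality for one constraint implies strong duality for any number of constraints. We also prove that a class of finite pseudo-dimension has strong duality if and only if its closure is convex, and we quantify this converse.

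## 1. Introduction

Requirements such as fairness, robustness, and safety are naturally written as bounds on expected losses. The resulting constrained learning problems are usually solved in the dual domain, where each step is an ordinary weighted learning problem. Since modern models are not convex, this practice needs a justification: the dual value may be far from the optimal one.

Chamon, Paternain, Calvo-Fullana, and Ribeiro [1] gave one. If the losses are convex and the model approximates every element of a convex function class to within $\epsilon$, then dual learning loses $O(\epsilon)$. This hypothesis underlies later results on learnability and feasibility [2–4]. A second justification applies to decomposable classes, in which any two hypotheses can be spliced along any measurable set. Over a nonatomic distribution, Lyapunov's theorem then closes the gap [3, 5, 6]. The Shapley–Folkman bound for separable problems [7] is its finite counterpart. When neither argument applies, one typically settles for a randomized predictor [8, 9].

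These results do not say which property of the model is responsible for a small gap. Near-convexity might be an artifact of the proof, and a neural network might have a hidden convexity of another kind. The answer might also depend on the number of constraints. This happens in quadratic programming, where one constraint leaves no gap but two may [10].

In this work, we answer these questions for arbitrary classes of bounded real-valued predictors. Call $h$ a *midpoint* of $f$ and $g$ if its $L_1$ distance to each is half the distance between them. The average $(f+g)/2$ is a midpoint, and so is a splice of $f$ and $g$ along a set carrying half of their disagreement. Our main result is that strong duality holds exactly when, for all $f$ and $g$ in the class, $(f+g)/2$ is an average of midpoints that belong to the class, up to arbitrarily small errors. Convexity and decomposability are two ways of meeting this condition. To our knowledge, no characterization of this kind was known.

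The argument has three parts. We first show that any failure of the condition produces a duality gap in a regression problem with a single constraint (Section 3). We then show that midpoints suffice to turn any randomized predictor into one hypothesis while nearly preserving any number of risks (Section 4). Finally, we prove that a class of small complexity can meet the condition only by being nearly convex (Section 5), which is a converse to [1]. Together, these bound the empirical duality gap from both sides (Theorem 1). Section 7 shows how sharp the bounds are.

Several tools are borrowed. Building paths by bisection goes back to Menger [11], and Halmos [12] used bisection to prove Lyapunov's theorem. König's minimax theorem [13] also assumes a midpoint condition, but there one point must dominate the average for all payoffs at once. Our rounding uses vertices of polytopes as in [14] and the negative type of $L_1$ [15]. It also uses exponential potentials [16] and steps confined to a small ball [17].

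## 2. Constrained statistical learning

Fix a distribution $\mu$ of the features $x$, and write $\|h\|=\mathbb E|h(x)|$ and $\langle u,h\rangle=\mathbb E[u(x)h(x)]$. Let $\mathcal P$ be a nonempty class of measurable functions with values in $[0,1]$. The data $(x,y)$ may have any distribution with marginal $\mu$. The label $y$ is a real vector, so it can carry a separate target for each loss or a copy of $x$. With $R_i(h)=\mathbb E[\ell_i(h(x),y)]$, we consider

$$
P^\star=\inf_{h\in\mathcal P}R_0(h)\quad\text{subject to}\quad R_i(h)\le c_i,\quad i=1,\dots,m. \tag{P-CSL}
$$

Its dual function and dual value are

$$
G(\lambda)=\inf_{h\in\mathcal P}\Big[R_0(h)+\sum_{i=1}^m\lambda_i\big(R_i(h)-c_i\big)\Big],\qquad D^\star=\sup_{\lambda\ge0}G(\lambda).
$$

Replacing expectations by averages over $N$ independent samples gives the empirical dual value $D_N^\star$. We use the losses of [1], scaled to have Lipschitz constant one.

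**A.1** Each $\ell_i$ is bounded and measurable, and $\ell_i(\cdot,y)$ is convex and $1$-Lipschitz on $[0,1]$.

A *risk* is any functional $R$ arising from such a loss and such a distribution. Risks are $1$-Lipschitz in $\|\cdot\|$, and convex combinations of risks are risks. Examples are $h\mapsto\|h-f\|$ for $f\in\mathcal P$ and $h\mapsto\langle u,h\rangle$ for $\|u\|_\infty\le1$.

A *mixture* is a finitely supported distribution $\pi$ on $\mathcal P$, and $R(\pi)=\mathbb E_{h\sim\pi}R(h)$. The dual problem amounts to optimizing over mixtures. The worst-case duality gap is therefore governed by the *rounding gap*

$$
\Gamma_m=\sup_{R_0,\dots,R_m}\ \sup_\pi\ \inf_{h\in\mathcal P}\ \max_{0\le i\le m}\big[R_i(h)-R_i(\pi)\big].
$$

Theorem 1 converts it into a bound of the form used in [1]. Clearly $0\le\Gamma_1\le\Gamma_m\le1$. Define also the *convexity gap*

$$
\nu=\sup_{p\in\operatorname{conv}\mathcal P}\ \inf_{h\in\mathcal P}\|h-p\|.
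$$

This is the infimum of the $\epsilon$ for which $\mathcal P$ is an $\epsilon$-parameterization of some convex class, in the sense of [1]. Jensen's inequality gives

$$
\Gamma_m\le\nu, \tag{1}
$$

which expresses the sufficient condition of [1] in our notation. Throughout, $C$ and $c$ denote positive absolute constants, and expressions such as $\kappa\log(2/\kappa)$ are zero at $\kappa=0$.

## 3. The midpoint gap

We begin with the geometric condition. It involves no losses, labels, or constraints.

**Definition 1.** The *midpoint gap* of $\mathcal P$ is

$$
\kappa=\sup_{f,g\in\mathcal P}\ \inf_{\sigma}\Big\{\Big\|\mathbb E_{h\sim\sigma}h-\frac{f+g}2\Big\|+\mathbb E_{h\sim\sigma}\Big[2\max\big(\|h-f\|,\|h-g\|\big)-\|f-g\|\Big]\Big\}, \tag{2}
$$

where $\sigma$ ranges over mixtures.

The square bracket in (2) is nonnegative and vanishes exactly at midpoints. Taking $\sigma$ uniform on $\{f,g\}$ shows that $\kappa\le1$.

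The following test is useful. Suppose that each pair $f,g$ has a random midpoint $\tilde h$, not necessarily in $\mathcal P$, with mean $(f+g)/2$. If $h$ is a random element of $\mathcal P$ coupled to it, then

$$
\mathbb E\|h-\tilde h\|\le a\ \text{ for every pair}\quad\Longrightarrow\quad\kappa\le3a \tag{3}
$$

(see Appendix A). The choice $\tilde h=(f+g)/2$ gives $\kappa\le3\nu$. Two complementary splices give $\kappa=0$ for decomposable classes when $\mu$ is nonatomic.

Our first result is that the condition cannot be avoided.

**Proposition 1.** *It holds that $\kappa\le3\Gamma_1$. Moreover, for each $0<\gamma<\kappa/3$ there is a strictly feasible instance of (P-CSL) with $m=1$ and risks $R_i(h)=\mathbb E|h(x)-y_i|$ such that*

$$
P^\star-G(\lambda)\ge(1+\lambda)\gamma\quad\text{for all }\lambda\ge0,
$$

*and $\limsup_{N}D_N^\star\le P^\star-\gamma$ almost surely.*

*Proof.* See Appendix A. ∎

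The hard instance is an ordinary fairness problem. It minimizes the mean absolute error on one population while bounding it on another with the same feature distribution. Smoothness does not remove the obstruction, since the absolute loss is a uniform limit of smooth convex losses.

## 4. The rounding gap

The converse is less immediate. Definition 1 concerns two hypotheses at a time and controls their midpoints only on average. Each individual midpoint may violate the constraints badly. Nevertheless, it is enough.

**Proposition 2.** *For every class and every $m\ge1$,*

$$
\Gamma_m\le C\,m^3\log(2m)\;\kappa\log(2/\kappa).
$$

*Proof.* See Appendix B. ∎

The proof spreads a mixture along nearly geodesic chains of midpoints. A chain with many more points than there are risks can be reweighted without changing any risk. Because $L_1$ has negative type, the reweighting can be chosen to reduce the mean distance between two draws from the mixture. Repeating this concentrates the mixture near one hypothesis.

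When there are many constraints, a different argument gives a better bound and an algorithm. Here $c_0$ is a target value for the objective.

**Proposition 3.** *Suppose some mixture satisfies $R_i(\pi)\le c_i$ for $i=0,\dots,m$. Let $\kappa<\eta\le1/2$ and $M=\log(m+1)$. Let $s$ be the largest number of the form $2^{-j}$ not exceeding $(\eta^2/M)^{1/3}$, and put $\beta=\sqrt{2M/s}$. Starting from any $f_0\in\mathcal P$, let $\lambda_t$ be the probability vector with $\lambda_{t,i}\propto e^{\beta(R_i(f_t)-c_i)}$, and let $f_{t+1}$ minimize*

$$
\sum_{i=0}^m\lambda_{t,i}R_i(h)+2\big(\|h-f_t\|-s\big)_+ \tag{4}
$$

*over $\mathcal P$ to within $\eta$. Then*

$$
\max_i\,[R_i(f_t)-c_i]\le12(\eta M)^{1/3}+(1-s)^t .
$$

*Consequently, every class satisfies $\Gamma_m\le12\,(\kappa\log(m+1))^{1/3}$.*

*Proof.* See Appendix C. ∎

The guarantee is for the last iterate, which is a single element of $\mathcal P$. No averaging or randomization is needed.

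## 5. The convexity gap

A decomposable class can have $\kappa=0$ while being far from convex, but only by being very large. We now show that a class of bounded complexity has no such freedom. Let $\mathcal N(r)$ be the least number of $\|\cdot\|$-balls of radius $r$ that cover $\mathcal P$.

**Proposition 4.** *For every $r\in(0,1]$ with $\mathcal N(r)<\infty$,*

$$
\nu\le9r+C\,\kappa\,\log\big(2\mathcal N(r)\big)\log(2/r). \tag{5}
$$

*If $\mathcal P$ has pseudo-dimension at most $d$, with $d\ge1$, then $\nu\le Cd\,\kappa\log^2(2/\kappa)$ and*

$$
\Gamma_1\le\nu\le Cd\,\Gamma_1\log^2(2/\Gamma_1). \tag{6}
$$

*Proof.* See Appendix D. ∎

Inequality (6) is the converse to [1]. If a model has gap at most $\gamma$ on all problems with one constraint, then it is an $\tilde O(d\gamma)$-parameterization of its convex hull. This applies, for instance, to ReLU networks of fixed architecture with outputs clipped to $[0,1]$, which have finite pseudo-dimension [18].

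## 6. The empirical duality gap

We can now assemble the main result.

**Theorem 1.** *Under A.1, every class $\mathcal P$ and every $m\ge1$ satisfy*

$$
\frac\kappa3\le\Gamma_1\le\Gamma_m\le C\min\Big\{m^3\log(2m)\,\kappa\log\frac2\kappa,\ \ \big(\kappa\log(2m)\big)^{1/3},\ \ d\,\kappa\log^2\frac2\kappa\Big\}, \tag{7}
$$

*where the last term is present if the pseudo-dimension is at most $d$, with $1\le d<\infty$.*

*Further, let $\gamma>\Gamma_m$. Suppose that, with probability $1-\delta$, all $m+1$ empirical risks are within $V_N$ of their expectations uniformly over $\mathcal P$. Suppose also that the dual problem with levels $c_i-\gamma-V_N$ has a solution $\lambda_p^\star$. Then, with probability $1-\delta$,*

$$
|D_N^\star-P^\star|\le\big(1+\|\lambda_p^\star\|_1\big)(\gamma+V_N). \tag{8}
$$

*Proof.* See Appendix E. ∎

Thus the approximation error in the bound of [1] can be replaced by a function of $\kappa$, and by Proposition 1 no amount of data removes a term of order $\kappa$. The case $\kappa=0$ gives an exact characterization.

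**Corollary 1.** *Under A.1, the following are equivalent:*

1. *$P^\star=D^\star$ for every strictly feasible problem with one constraint;*
2. *$P^\star=D^\star$ for every strictly feasible problem with finitely many constraints;*
3. *$\kappa=0$.*

*If $\mathcal P$ is totally bounded in $L_1(\mu)$, in particular if it has finite pseudo-dimension, they hold if and only if the closure of $\mathcal P$ is convex.*

The method also covers the non-convex losses of [3]. Define $\bar\Gamma_m$ like $\Gamma_m$, but without convexity in A.1. Define $\bar\kappa$ by adding $2\|\min(|h-f|,|h-g|)\|$ inside the square bracket in (2). This asks the midpoints to be splices of $f$ and $g$.

**Corollary 2.** *It holds that $\bar\kappa/5\le\bar\Gamma_1\le\bar\Gamma_m$. The first two upper bounds in (7), and the bound (8), hold for non-convex losses with $\bar\kappa$ and $\bar\Gamma_m$ in place of $\kappa$ and $\Gamma_m$.*

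*Proof.* See Appendix E for both corollaries. ∎

## 7. Examples

Let $\mu$ be uniform on $[0,1]$. Consider first the binary classifiers that are constant on each of at most $k$ intervals. This class is not decomposable, and $\nu=1/2$, so (1) gives no decay in $k$.

Given $f$ and $g$, let $\varrho_f(x)$ be the reciprocal length of the piece of $f$ containing $x$. The Hobby–Rice theorem [19] says that any two integrable functions are orthogonal to some $\pm1$-valued function with at most two sign changes. Apply it to $|f-g|$ and $\varrho_f-\varrho_g$. The two resulting splices are midpoints and average to $(f+g)/2$.

An interval $I$ meets at most $\int_I\varrho_f+2$ pieces of $f$, so each splice has at most $k+6$ pieces. Flipping the shortest piece at most six times returns it to the class and moves it by at most $6/k$. By (3), $\kappa\le18/k$. Hence $\Gamma_m=O(\log k/k)$ for each fixed $m$.

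A second family tests the three upper bounds in (7).

**Proposition 5.** *Let $b,L\ge1$ be integers and let $q\ge1$ be a power of two. Put*

$$
k=bq,\qquad m=(2q)^b-1,\qquad \alpha=\frac{2^{-L}}{4kL\sqrt q}.
$$

*There is a class, contained in a vector space of dimension $k(L+2)$, with $\kappa\le18\alpha$ and $\Gamma_m\ge kL\alpha/2$.*

*Proof.* See Appendix F. ∎

Three choices of parameters are of interest.

- With $b=1$, $q$ fixed, and $L\to\infty$, we get $\Gamma_m\ge c\,m\,\kappa\log(2/\kappa)$ with $\kappa\to0$. The first bound thus has the optimal dependence on $\kappa$, already for $m=1$.
- With $b=L=1$ and $q\to\infty$, we get $\Gamma_m\ge c\,\kappa^{1/3}$ while $\log m=O(\log(1/\kappa))$. The exponent $1/3$ is thus optimal.
- With $q=L=1$, we get $\nu\ge\Gamma_m\ge1/16$ and $\kappa\le9/(4b)$, with $m<2^b$ and $d\le3b$. The factors $\log m$ and $d$ are thus needed.

## 8. Conclusion

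We have characterized the classes on which dual methods for constrained learning are sound. For a fixed number of constraints, the worst-case duality gap equals the midpoint gap up to a necessary logarithm. Problems with one constraint already decide whether strong duality holds, and a class of finite complexity can achieve it only through convexity.

These statements concern the worst case over labels, so a particular problem may still have no gap when $\kappa>0$. One quantitative question remains open: the best power of $m$ in Proposition 2 lies between $1$ and $3$, and we have not determined it.

## A. Proof of Proposition 1

We use the following case of Fan's minimax theorem [20]. If a function on a product of convex sets is affine in each argument, and the set of the maximizing variable is compact with the function continuous in that variable, then $\inf\max=\max\inf$.

Fix $f,g$, and put $p=(f+g)/2$ and $\Delta=\|f-g\|$. Write the first norm in (2) as a maximum over the weak\* compact unit ball of $L_\infty(\mu)$. The infimum in (2) then equals

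$$
\max_{\|u\|_\infty\le1}\ \inf_{h\in\mathcal P}\Big[\langle u,h-p\rangle+2\max\big(\|h-f\|,\|h-g\|\big)-\Delta\Big]. \tag{9}
$$

For a midpoint $\tilde h$, the bracket is at most $\langle u,\tilde h-p\rangle+3\|h-\tilde h\|$. Taking expectations proves (3).

Fix $u$. With probability $2/3$, let $(y_0,y_1)=(f(x),g(x))$. Otherwise, let $y_0=y_1$ be Bernoulli with mean $(1-u(x))/2$. Up to a common additive constant, the absolute-loss risks are

$$
R_0(h)=\frac{2\|h-f\|+\langle u,h\rangle}3,\qquad R_1(h)=\frac{2\|h-g\|+\langle u,h\rangle}3. \tag{10}
$$

They take the same value $v$ on the uniform mixture of $f$ and $g$. The bracket in (9) equals $3\max_i[R_i(h)-v]$. Hence $\kappa\le3\Gamma_1$.

Now let $0<\gamma<\kappa/3$. Choose $f,g,u$ for which the infimum in (9) exceeds $3\gamma$, and set $c_1=v+\gamma$. One of $f,g$ is strictly feasible. Every feasible $h$ has $R_0(h)>v+\gamma$, so $P^\star\ge v+\gamma$. Averaging the Lagrangian over $f$ and $g$ gives $G(\lambda)\le v-\lambda\gamma$.

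Finally, by the law of large numbers, the same mixture almost surely satisfies the empirical constraint for all large $N$. Its empirical objective then bounds $D_N^\star$ from above and converges to $v$. ∎

## B. Proof of Proposition 2

We first turn midpoints into paths. A *dyadic interval* has the form $[k2^{-j},(k+1)2^{-j}]$.

**Lemma 1.** *Let $\eta>\kappa$, $f,g\in\mathcal P$, and $\Delta=\|f-g\|$. There are random $h_t\in\mathcal P$, indexed by the dyadic rationals in $[0,1]$ and each taking finitely many values, such that $h_0=f$, $h_1=g$, and the following hold.*

*(a) For every dyadic interval $[a,b]\subseteq[0,1]$,*

$$
\mathbb E\big|\,\|h_a-h_b\|-(b-a)\Delta\,\big|\le\eta .
$$

*(b) If $s=2^{-j}$ and $t\in[0,s]$ is a multiple of $s2^{-J}$, with $j,J\ge0$, then every risk satisfies*

$$
\mathbb ER(h_t)\le(1-t)R(f)+tR(g)+(J+2)\eta .
$$

*Proof.* For each pair, choose a mixture $\sigma(f,g)$ whose value in (2) is below $\eta$. By the triangle inequality, both $\|h-f\|$ and $\|h-g\|$ differ from $\Delta/2$ by at most half the square bracket in (2). Their expected absolute deviations from $\Delta/2$ are thus at most $\eta/2$.

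Fix $(x,y)$, and let $A$ be the affine function agreeing with $\ell(\cdot,y)$ at $f(x)$ and $g(x)$. Take $A$ constant if these points coincide. Its slope lies in $[-1,1]$. The difference $\ell(\cdot,y)-A$ is nonpositive between the two points and is $2$-Lipschitz. Therefore

$$
\ell(z,y)\le A(z)+|z-f(x)|+|z-g(x)|-|f(x)-g(x)|. \tag{11}
$$

Set $z=h(x)$ and average over $(x,y)$ and $h\sim\sigma(f,g)$. The term $A$ contributes at most $(R(f)+R(g))/2$ plus the first norm in (2). The remaining terms contribute at most the expected bracket. Hence

$$
R(\sigma(f,g))\le\frac{R(f)+R(g)}2+\eta .
$$

Construct the path level by level. For each dyadic interval $[a,b]$, draw $h_{(a+b)/2}$ from $\sigma(h_a,h_b)$, conditionally on all earlier draws. The largest error in (a) at level $j$ satisfies $e_0=0$ and $e_{j+1}\le e_j/2+\eta/2$, which proves (a).

For (b), put $e(t)=\mathbb ER(h_t)-(1-t)R(f)-tR(g)$. Then $e(0)=e(1)=0$ and

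$$
e\Big(\frac{a+b}2\Big)\le\frac{e(a)+e(b)}2+\eta .
$$

By induction, $e(2^{-j})\le2\eta$. Each of the $J$ subdivisions of $[0,s]$ adds at most $\eta$. ∎

Fix $\eta>\kappa$ and risks $R_0,\dots,R_m$. For a finitely supported signed measure $\tau$ on $\mathcal P$, define

$$
Q(\tau)=\sum_{f,g}\tau_f\tau_g\|f-g\|.
$$

If $\tau$ has total mass zero, then

$$
Q(\tau)=-2\,\mathbb E\int_0^1\Big(\sum_f\tau_f\mathbf 1[f(x)>t]\Big)^2dt\le0. \tag{12}
$$

In particular, $Q$ is concave on mixtures. The mean distance to a fixed mixture is a risk. Replacing one argument of $Q$ at a time therefore gives

$$
R(\pi')\le R(\pi)+\varepsilon\ \text{ for all risks }R\quad\Longrightarrow\quad Q(\pi')\le Q(\pi)+2\varepsilon. \tag{13}
$$

Let $T=2^J$ be the least power of two with $T\ge2m+3$. Put $n=T+1$, $\varepsilon=(J+2)\eta$, and $c_*=1/(32\cdot72^2)$.

**Claim.** *If a mixture has $Q:=Q(\pi)\ge320n^2J\eta$, then there is a mixture $\pi''$ with*

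$$
R_i(\pi'')\le R_i(\pi)+\varepsilon\quad(0\le i\le m),\qquad Q(\pi'')\le(1-c_*/n^3)\,Q+2\varepsilon .
$$

*Step 1: move a constant mass onto chains of comparable length.* Call a pair $(f,g)$ in the support of $\pi$ *active* if

$$
\mathbb E_{h\sim\pi}\|f-h\|\le2Q\qquad\text{and}\qquad\|f-g\|\ge Q/4 .
$$

By Markov's inequality, the $f$ meeting the first condition have mass at least $1/2$. For an active pair, choose $s=2^{-j}\le1$ with $Q/4\le s\|f-g\|<Q/2$, and give the pair weight $a_{fg}=\pi_f\pi_g/(9s)$. Other pairs have weight zero. Note that

$$
2\|f-g\|/Q<1/s\le4\|f-g\|/Q .
$$

The triangle inequality gives $\mathbb E_{h\sim\pi}\|f-h\|\ge Q/2$ for every $f$, and distances below $Q/4$ contribute at most $Q/4$ to this mean. Each $f$ meeting the first condition thus satisfies

$$
\pi_f/18\le\sum_ga_{fg}\le8\pi_f/9 .
$$

The total weight $W$ lies in $[1/36,8/9]$. Since $8/9+1/18<1$, the measure

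$$
\pi_0=\pi-\sum_{f,g}a_{fg}\big[(1-s/2)\delta_f+(s/2)\delta_g\big]
$$

is nonnegative.

For each active pair, apply Lemma 1 and keep the points $g_k=h_{ks/T}$ for $k=0,\dots,T$. A *chain* $\omega$ is an active pair together with a realization of these $n$ points. Its weight $w_\omega$ is $a_{fg}$ times the probability of that realization. Put $U_\omega=n^{-1}\sum_k\delta_{g_k}$ and

$$
\pi'=\pi_0+\sum_\omega w_\omega U_\omega .
$$

The parameters $ks/T$ average to $s/2$. Lemma 1(b) thus gives $R(\pi')\le R(\pi)+\varepsilon$ for all risks, and (13) gives $Q(\pi')\le Q+2\varepsilon$.

Define the nominal length and the distortion of a chain by

$$
\Delta_\omega=s\|f-g\|\ge Q/4,\qquad e_\omega=\frac1{n^2}\sum_{k,l}\Big|\,\|g_k-g_l\|-\frac{|k-l|}T\Delta_\omega\Big| .
$$

For $k<l$, the parameter interval from $g_k$ to $g_l$ splits into at most $2J$ dyadic intervals. By Lemma 1(a), the expected excess of $\|g_k-g_l\|$ over its nominal value is at most $2J\eta$. For the shortfall, use

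$$
\|g_k-g_l\|\ge\|g_0-g_T\|-\|g_0-g_k\|-\|g_l-g_T\|.
$$

The right side involves at most $2J+1$ dyadic intervals, so the expected shortfall is at most $(2J+1)\eta$. It follows that $\sum_\omega w_\omega e_\omega\le5J\eta W$.

*Step 2: keep few chains.* Vary the weights $w\ge0$ while fixing $\sum w_\omega$, $\sum w_\omega e_\omega$, and the $m+1$ sums $\sum w_\omega R_i(U_\omega)$. This defines a polytope, on which the concave function $Q(\pi')$ is minimized at a vertex. Replace $w$ by that vertex. At most $m+3\le n$ weights are now nonzero. The $m+1$ risks are unchanged, and $Q(\pi')$ has not increased.

*Step 3: reweight each chain.* For each remaining chain, choose a vertex $\tau$ of

$$
\Big\{\tau\in[-1,1]^n:\ \sum_k\tau_k=0,\ \ \sum_k\tau_kR_i(g_k)=0\ \text{ for }0\le i\le m\Big\}.
$$

At most $m+2\le n/2$ entries differ from $\pm1$, so $\sum_k\tau_k^2\ge n/2$. Let $S_k=\tau_0+\dots+\tau_k$, with $S_{-1}=S_T=0$. Since $\tau_k^2\le2S_k^2+2S_{k-1}^2$,

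$$
\sum_{k,l}\tau_k\tau_l|k-l|=-2\sum_kS_k^2\le-\frac12\sum_k\tau_k^2\le-\frac n4 .
$$

The signed measure $\tau_\omega=n^{-1}\sum_k\tau_k\delta_{g_k}$ therefore satisfies

$$
Q(\tau_\omega)\le-\frac{\Delta_\omega}{4n^2}+e_\omega\le-\frac Q{16n^2}+e_\omega .
$$

Chains with $e_\omega\le10J\eta$ carry weight at least $W/2\ge1/72$. For these, the hypothesis of the claim gives $Q(\tau_\omega)\le-Q/(32n^2)$. For the others, $Q(\tau_\omega)\le0$ by (12).

Draw independent uniform signs $\xi_\omega$ and set $\pi''=\pi'+\sum_\omega\xi_\omega w_\omega\tau_\omega$. This is always a mixture with the same $m+1$ risks as $\pi'$. Cross terms vanish in expectation, so by Cauchy–Schwarz,

$$
\mathbb EQ(\pi'')=Q(\pi')+\sum_\omega w_\omega^2Q(\tau_\omega)\le Q+2\varepsilon-\frac1{72^2n}\cdot\frac Q{32n^2}.
$$

Some choice of signs proves the claim.

*Step 4: iterate.* Put $Q_0=4n^3\varepsilon/c_*$, which exceeds $320n^2J\eta$. As long as $Q>Q_0$, the claim multiplies $Q$ by at most $1-c_*/(2n^3)$. Initially $Q\le1$. We thus reach a mixture $\hat\pi$ with $Q(\hat\pi)\le Q_0$ in at most

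$$
K=1+(2n^3/c_*)\max\{0,\log(1/\eta)\}
$$

rounds. Some $h$ in its support has mean distance at most $Q_0$ to $\hat\pi$. For this $h$ and every $i$,

$$
R_i(h)\le R_i(\hat\pi)+Q_0\le R_i(\pi)+K\varepsilon+Q_0 .
$$

Since $n=O(m)$ and $J=O(\log(2m))$, letting $\eta\downarrow\kappa$ completes the proof. ∎

## C. Proof of Proposition 3

For $a\in\mathbb R^k$, let $\Phi(a)=\beta^{-1}\log\sum_ie^{\beta a_i}$ and $\lambda=\nabla\Phi(a)$. For all $z\in\mathbb R^k$ and $b\ge0$,

$$
\max_ia_i\le\Phi(a)\le\lambda^\top a+\frac{\log k}\beta, \tag{14}
$$

$$
\Phi(a+z)\le\Phi(a)+\lambda^\top z+\frac{\beta b^2}2+2\big(\|z\|_\infty-b\big)_+ . \tag{15}
$$

The upper bound in (14) holds because the entropy of $\lambda$ is at most $\log k$. When $\|z\|_\infty\le b$, (15) is Hoeffding's lemma. Otherwise, clip $z$ to $[-b,b]^k$ and use that both $\Phi$ and $z\mapsto\lambda^\top z$ are $1$-Lipschitz in $\|\cdot\|_\infty$.

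Put $a(h)=(R_i(h)-c_i)_{i=0}^m$ and $\Phi_t=\Phi(a(f_t))$. Some $g$ in the support of $\pi$ satisfies $\lambda_t^\top a(g)\le0$. Apply Lemma 1 to $f_t$ and $g$, with $J=0$. Since $\|f_t-g\|\le1$, comparing $f_{t+1}$ with $h_s$ in (4) gives

$$
\lambda_t^\top a(f_{t+1})+2\big(\|f_{t+1}-f_t\|-s\big)_+\le(1-s)\lambda_t^\top a(f_t)+5\eta .
$$

Now (15) with $b=s$, followed by (14), yields

$$
\Phi_{t+1}\le(1-s)\Phi_t+sB,\qquad B=\frac M\beta+\frac{\beta s}2+\frac{5\eta}s .
$$

The choices of $s$ and $\beta$ give $B\le(\sqrt2+10)(\eta M)^{1/3}$. Every entry of $a(f_0)$ is at most $1$, so $\Phi_0\le1+B$. Hence $\Phi_t\le B+(1-s)^t$, as required.

For the bound on $\Gamma_m$, take $c_i=R_i(\pi)$, let $t\to\infty$, and let $\eta\downarrow\kappa$. If $\kappa\ge1/2$, the bound follows from $\Gamma_m\le1$. ∎

## D. Proof of Proposition 4

Fix $p\in\operatorname{conv}\mathcal P$ and $\eta>\kappa$. For $\theta\in\{1,1/2,1/4,\dots\}$, define

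$$
E(\theta)=\sup_{\|w\|_\infty\le4-4\theta}\ \inf_{h\in\mathcal P}\big[\langle w,h-p\rangle+\theta\|h-p\|\big].
$$

Then $E(1)$ is the distance from $p$ to $\mathcal P$. Also $E(\theta)\le\theta$, because for each $w$ some $h\in\mathcal P$ has $\langle w,h-p\rangle\le0$. With $H=\log\mathcal N(r)$, we will show that

$$
E(\theta)\le E(\theta/2)+4\theta r+(13+832H)\eta. \tag{16}
$$

Summing (16) over $\lceil\log_2(1/r)\rceil$ scales and letting $\eta\downarrow\kappa$ then gives (5).

Let $v_1,\dots,v_{\mathcal N(r)}$ be the centers of an $r$-cover, and put $u_j=\operatorname{sign}(v_j-p)$. With $\beta=\theta/(416\eta)$, define

$$
S(h)=\frac1\beta\log\sum_je^{\beta\langle u_j,h-p\rangle}.
$$

Using a center within $r$ of $h$ shows that $S(h)\ge\|h-p\|-2r$ for $h\in\mathcal P$.

Fix $w$ with $\|w\|_\infty\le4-4\theta$. Let $f$ minimize $F(h)=\langle w,h-p\rangle+2\theta S(h)$ over $\mathcal P$ to within $\eta$. Let $\bar u$ be the average of the $u_j$ with weights proportional to $e^{\beta\langle u_j,f-p\rangle}$, and put $w'=w+2\theta\bar u$. Then $\|w'\|_\infty\le4-2\theta$, so $w'$ is admissible for $E(\theta/2)$. By (14),

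$$
\langle w',f-p\rangle\ge\langle w,f-p\rangle+2\theta\|f-p\|-4\theta r-832\eta H. \tag{17}
$$

Take any $g\in\mathcal P$ and put $\Delta=\|f-g\|$. For $s=2^{-j}$, let $h_s$ be given by Lemma 1. Apply (15) with $b=s\Delta$, and note that $\langle w',\cdot\rangle/4$ is a risk. We obtain

$$
-\eta\le\mathbb EF(h_s)-F(f)\le s\langle w',g-f\rangle+8\eta+\theta\beta s^2\Delta^2+4\eta .
$$

Choose the largest such $s\le1$ with $\beta s\Delta\le1/4$. Then $1/s\le1+8\beta\Delta$, and

$$
\langle w',f-g\rangle\le\theta\beta s\Delta^2+\frac{13\eta}s\le\frac\theta2\Delta+13\eta .
$$

Combining this with (17) and $\Delta\le\|f-p\|+\|g-p\|$ gives

$$
\langle w,f-p\rangle+\theta\|f-p\|\le\langle w',g-p\rangle+\frac\theta2\|g-p\|+4\theta r+(13+832H)\eta .
$$

Take the infimum over $g$ and then the supremum over $w$ to get (16).

Haussler [21] proved that a $[0,1]$-valued class of pseudo-dimension at most $d$ has $\mathcal N(r)\le e(d+1)(2e/r)^d$. The remaining statements follow from (1), from $\kappa\le3\Gamma_1$, and from (5) with $r=\kappa$ or $r=\Gamma_1$. If that value is zero, let $r\downarrow0$ instead. ∎

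## E. Proofs of Theorem 1 and its corollaries

**Theorem 1.** The bounds (7) follow from Propositions 1–4 and (1).

To prove (8), let $D(t)$ be the dual value with levels $c_i+t$. This function is convex and nonincreasing. At $t_0=-\gamma-V_N$ it is finite and has the subgradient $-\|\lambda_p^\star\|_1$. It is therefore $\|\lambda_p^\star\|_1$-Lipschitz on $[t_0,\infty)$. On the event in the theorem, comparing the two Lagrangians gives

$$
D(V_N)-V_N\le D_N^\star\le D(-V_N)+V_N. \tag{18}
$$

Next, every probability vector $(\lambda_0,\dots,\lambda_m)$ satisfies

$$
\inf_{h\in\mathcal P}\Big[\lambda_0\big(R_0(h)-D(-\gamma)\big)+\sum_{i=1}^m\lambda_i\big(R_i(h)-c_i+\gamma\big)\Big]\le0 .
$$

For $\lambda_0>0$ this follows from the definition of $D(-\gamma)$, and it extends to $\lambda_0=0$ by continuity. Fix $0<\varepsilon<\gamma-\Gamma_m$. By the minimax theorem, there is a mixture with

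$$
R_0(\pi)\le D(-\gamma)+\varepsilon,\qquad R_i(\pi)\le c_i-\gamma+\varepsilon\quad(1\le i\le m).
$$

The definition of $\Gamma_m$ provides a feasible $h$ with $R_0(h)\le D(-\gamma)+\gamma$. Together with weak duality,

$$
D(0)\le P^\star\le D(-\gamma)+\gamma. \tag{19}
$$

Now (8) follows from (18), (19), and the Lipschitz bound on $D$. ∎

**Corollary 1.** Statement 2 implies statement 1, which implies statement 3 by Proposition 1. Suppose that $\kappa=0$, so that $\Gamma_m=0$. For a strictly feasible problem, $D$ is finite near $0$ and hence continuous there. The proof of (19) needs only $\gamma>\Gamma_m$ and $D(-\gamma)<\infty$. Letting $\gamma\downarrow0$ gives statement 2.

If $\mathcal P$ is totally bounded and $\kappa=0$, then (5) gives $\nu=0$, which means that the closure of $\mathcal P$ is convex. The converse follows from $\kappa\le3\nu$. ∎

**Corollary 2.** Add $2\|\min(|h-f|,|h-g|)\|$ to both numerators in (10), and divide by $5$ instead of $3$. The losses are again $1$-Lipschitz, and the new term vanishes at $f$ and $g$. Appendix A then gives $\bar\kappa\le5\bar\Gamma_1$.

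Without convexity, $\ell(\cdot,y)-A$ is still $2$-Lipschitz and vanishes at $f(x)$ and $g(x)$. Thus (11) can be replaced by

$$
\ell(z,y)\le A(z)+2\min\big(|z-f(x)|,|z-g(x)|\big),
$$

and Lemma 1 holds for every $\eta>\bar\kappa$. The proofs of Propositions 2 and 3 and of (8) use convexity of the losses nowhere else. ∎

## F. Proof of Proposition 5

Put $\rho=2^{-L}/(4k)$, so that $\alpha L=\rho/\sqrt q$. For $1\le i\le k$ and $0\le j\le L$, choose disjoint intervals $I_{ij}$ of length $2^j\rho$ and $O_i$ of length $1/(2k)$. Their total length is below $1$. For $z\in[0,1]^{k\times(L+1)}$, define

$$
B_i(z)=\sum_{j=1}^L\big(z_{i0}+z_{ij}-2z_{i0}z_{ij}\big)\in[0,L].
$$

Let $h_z$ equal $z_{ij}$ on $I_{ij}$, $2k\alpha B_i(z)$ on $O_i$, and zero elsewhere. The class $\mathcal P=\{h_z\}$ is $[0,1]$-valued and lies in a space of dimension $k(L+2)$.

*The rounding gap.* Let $\pi$ be uniform on the two hypotheses with $z\equiv0$ and $z\equiv1$. Consider the $(2q)^b=m+1$ sign vectors $\xi\in\{\pm1\}^k$ obtained by concatenating $b$ signed rows of a $q\times q$ Hadamard matrix. By orthogonality of the rows, every $v'\in\mathbb R^q$ has inner product at least $\|v'\|_2$ with some signed row. Hence

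$$
\max_\xi\xi^\top v\ge\|v\|_1/\sqrt q\qquad\text{for all }v\in\mathbb R^k .
$$

Define the risks

$$
R_\xi(h)=\sum_i\Big[\int_{O_i}h+\xi_i\int_{I_{i0}}\big(h-\tfrac12\big)\Big].
$$

They all vanish at $\pi$. Put $v_i=z_{i0}-1/2$. Each term of $B_i$ is a convex combination of $z_{i0}$ and $1-z_{i0}$, so $B_i(z)\ge L(1/2-|v_i|)$. Therefore

$$
\max_\xi R_\xi(h_z)\ge\alpha L\Big(\frac k2-\|v\|_1\Big)+\frac\rho{\sqrt q}\|v\|_1=\frac{kL\alpha}2 .
$$

*The midpoint gap.* Let $f=h_z$ and $g=h_{z+\zeta}$, with $\Delta=\|f-g\|>0$. Around a circle, place consecutive arcs $A_{ij}$ in lexicographic order, with lengths

$$
|A_{i0}|=\rho|\zeta_{i0}|+\alpha|B_i(z+\zeta)-B_i(z)|\le2\rho,\qquad |A_{ij}|=2^j\rho|\zeta_{ij}|\quad(j\ge1).
$$

The circumference is $\Delta$. Choose a half circle uniformly at random, and let $t_{ij}$ be the fraction of $A_{ij}$ that it covers. For an arc of length zero, use the indicator that the point is covered.

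Define $\tilde h=f+t_{ij}(g-f)$ on $I_{ij}$, $\tilde h=f+t_{i0}(g-f)$ on $O_i$, and $\tilde h=0$ elsewhere. Then $\tilde h$ is always a midpoint, and its mean is $(f+g)/2$.

Let $h\in\mathcal P$ have parameters $z_{ij}+t_{ij}\zeta_{ij}$. It differs from $\tilde h$ only on the $O_i$. Expanding $B_i$ gives

$$
\|h-\tilde h\|\le\alpha\sum_i\sum_{j\ge1}\Big[|t_{ij}-t_{i0}|+2t_{i0}(1-t_{i0})\Big]|\zeta_{ij}| .
$$

The bracket is at most $3/2$. It vanishes unless an endpoint of the half circle lies in $A_{i0}\cup\dots\cup A_{ij}$. This union has length at most $2^{j+1}\rho$, so the event has probability at most $2^{j+2}\rho/\Delta$. Hence

$$
\mathbb E\|h-\tilde h\|\le\frac{6\alpha}\Delta\sum_i\sum_{j\ge1}2^j\rho|\zeta_{ij}|\le6\alpha ,
$$

and (3) gives $\kappa\le18\alpha$. ∎

## References

[1] L. F. O. Chamon, S. Paternain, M. Calvo-Fullana, and A. Ribeiro, "The empirical duality gap of constrained statistical learning," *ICASSP*, 2020. arXiv:2002.05183.

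[2] L. F. O. Chamon and A. Ribeiro, "Probably approximately correct constrained learning," *NeurIPS*, 2020.

[3] L. F. O. Chamon, S. Paternain, M. Calvo-Fullana, and A. Ribeiro, "Constrained learning with non-convex losses," *IEEE Trans. Inf. Theory*, 2023.

[4] J. Elenter, L. F. O. Chamon, and A. Ribeiro, "Near-optimal solutions of constrained learning problems," *ICLR*, 2024.

[5] D. Kalogerias and S. Pougkakiotis, "Strong duality in risk-constrained nonconvex functional programming," preprint, 2022.

[6] H. Rahimi, S. Pougkakiotis, and D. Kalogerias, "Constrained learning with universally learnable concept classes," arXiv:2608.08414, 2026.

[7] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, 1976.

[8] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach, "A reductions approach to fair classification," *ICML*, 2018.

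[9] A. Cotter, H. Jiang, and K. Sridharan, "Two-player games for efficient non-convex constrained optimization," *ALT*, 2019.

[10] I. Pólik and T. Terlaky, "A survey of the S-lemma," *SIAM Review*, 2007.

[11] K. Menger, "Untersuchungen über allgemeine Metrik," *Math. Ann.*, 1928.

[12] P. R. Halmos, "The range of a vector measure," *Bull. Amer. Math. Soc.*, 1948.

[13] H. König, "Über das von Neumannsche Minimax-Theorem," *Arch. Math.*, 1968.

[14] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, 1981.

[15] M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, 1997.

[16] S. A. Plotkin, D. B. Shmoys, and É. Tardos, "Fast approximation algorithms for fractional packing and covering problems," *Math. Oper. Res.*, 1995.

[17] D. Garber and E. Hazan, "A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization," *SIAM J. Optim.*, 2016.

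[18] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *JMLR*, 2019.

[19] C. R. Hobby and J. R. Rice, "A moment problem in $L_1$ approximation," *Proc. Amer. Math. Soc.*, 1965.

[20] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, 1953.

[21] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, 1995.
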